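# A Dichotomy of Query Languages for Classifier Engineering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kimelfeld and Ré showed that linear classifiers over connected conjunctive queries (CQs) get identifiability for free. Inequivalent features are linearly independent, and the VC dimension is obtained by counting them. They asked which other query languages are suitable for feature engineering in this sense, and what happens under schema constraints. We give a dichotomy for all languages that contain the CQs and are closed under composition, where one language expresses both the features and the constraints. If every query commutes with direct products, then $n$ inequivalent, nonconstant, connected features have VC dimension $n+1$ under all connected constraints. If even one query does not, then the dimension can be as small as $\log_2 n+3$. For fragments of relational algebra that support composite keys, the dividing line is the same without any constraints, and the dimension collapses to $(\log n)^{O(1)}$. Hence relational algebra has a unique largest suitable fragment. We give an effective syntax for it over finite instances, and show that its nonempty monotone queries are exactly the CQs. The same line determines which of these fragments have the Sagiv–Yannakakis property.

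**Keywords:** Feature engineering; identifiability; VC dimension; schema constraints; direct products

## 1. INTRODUCTION

An engineer who builds a classifier over a database writes queries that turn each entity into a vector of features. Kimelfeld and Ré [13] formalized this activity and proved that connected CQs behave ideally in it. Unless two features are equivalent, some training database determines the weights of a linear model, and every new nonconstant feature raises the VC dimension by exactly one. They took this as evidence that CQs are a *suitable* feature language, and posed the challenge of finding others. In this paper we characterize the suitable languages.

### 1.1 Suitable Feature Languages

Consider a retailer that classifies customers by their orders. Let $\chi_1$ indicate that the customer has a late order, and $\chi_2$ that the customer has a returned order. If the language has union, the engineer can also write the features "either" and "both." These four features are pairwise inequivalent, yet

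$$\chi_1+\chi_2=\chi_{\text{either}}+\chi_{\text{both}}$$

on every database. No amount of data determines their weights, and no equivalence test reveals the problem.

For other constructs the answer is less evident. The features "exactly one order" and "at least two orders" add up to "some order," so a suitable language cannot have both. Can it have either one? What about universal quantification, parity, or recursion? Constraints raise a further difficulty, also left open in [13]. The proofs for CQs use canonical instances, which need not satisfy the keys and foreign keys of the schema.

### 1.2 Results

Call a query *multiplicative* if evaluating it on the direct product of two instances gives the product of the two results. We consider *compositional* languages, which contain the CQs and allow queries to be applied to parameterized views. We make no assumption about syntax or computability.

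- **A dichotomy (Theorem 4.1).** A compositional language is suitable, under the constraints that it can express, if and only if all its queries are multiplicative. The least VC dimension of $n$ inequivalent nonconstant features is either $n+1$ or $\log_2 n+O(1)$.
- **The setting without constraints (Theorem 4.2).** The same characterization holds in the original setting of [13] for all first-order languages with composite keys. It also holds for all compositional languages that can say "there are some, and all of them qualify."
- **The largest first-order language (Theorems 7.1 and 7.2).** The multiplicative first-order queries have an effective syntax. The nonempty monotone ones are exactly the CQs.

So CQs can be extended, all at once and with arbitrary nesting, by "exactly one," "an odd number," "some and all," and a recursive test for cycles. Adding any one of union, negation, "at least two," or transitive closure destroys suitability.

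The results also have a consequence outside learning. A CQ that is contained in a union of CQs is contained in one of them [6, 21]. Among the first-order languages with composite keys, this property holds precisely for the multiplicative ones (Corollary 4.3).

### 1.3 Scope

That multiplicative features are independent is an application of Dedekind's lemma on characters. Our main contribution is the converse, which says that in these settings there is no other source of independence. One case remains open: without constraints, we do not classify the languages that satisfy neither hypothesis of Theorem 4.2.

### 1.4 Organization

Sections 2 and 3 give the definitions, and Section 4 states the dichotomy. Sections 5 and 6 prove its two sides. Section 7 describes the largest first-order language. Related work is discussed in Section 8, and open problems in Section 9. Two standard lemmas are proved in the appendix.

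## 2. PRELIMINARIES

### 2.1 Relational Databases and Queries

A *schema* is a finite set of relation symbols of positive arity. An *instance* $I$ is a finite set of facts over a countably infinite set $\mathsf{Const}$, and $\mathrm{adom}(I)$ is the set of constants that occur in $I$. Two instances are *domain disjoint* if they share no constant.

A *$k$-ary query* $Q$ maps each instance $I$ to a set $Q(I)\subseteq\mathrm{adom}(I)^k$, and commutes with injective renamings of constants. We may therefore use tuples as constants. A query of arity zero is *Boolean*. A *pointed instance* is a pair $\alpha=(I,\mathbf a)$, where $\mathbf a$ is any tuple of constants. We write $Q(\alpha)=1$ if $\mathbf a\in Q(I)$, and $Q(\alpha)=0$ otherwise.

CQs have no constants. Their head variables may repeat, and a Boolean CQ may have an empty body. We write $\mathsf{FO}$ for the class of queries defined by constant-free first-order formulas with equality. Quantifiers range over $\mathsf{Const}$. This gives the same queries as active-domain quantification, and hence as relational algebra [1, 12].

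### 2.2 Direct Products

For tuples of equal length, let $\mathbf a\otimes\mathbf b=((a_1,b_1),\dots,(a_k,b_k))$. The *direct product* $I\times J$ consists of the facts $R(\mathbf a\otimes\mathbf b)$ with $R(\mathbf a)\in I$ and $R(\mathbf b)\in J$. We set $(I,\mathbf a)\times(J,\mathbf b)=(I\times J,\mathbf a\otimes\mathbf b)$. The *unit instance* $U$ has one constant and all facts over that constant. Thus $I\times U\cong I$.

**DEFINITION 2.1.** A query $Q$ is *multiplicative* if $Q(\alpha\times\beta)=Q(\alpha)Q(\beta)$ for all pointed instances $\alpha$ and $\beta$. The class of these queries is denoted $\mathsf{Mult}$.

The following is a form of the classical theorems of Mostowski [18] and Feferman and Vaught [9]. A proof is in the appendix.

**LEMMA 2.2.** *Fix a schema and numbers $k,p\ge0$. There is a finite commutative semigroup $M$, and a map $\mathrm{tp}_k$ from pointed instances with $p$ distinguished constants to $M$, such that the following hold.*

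1. *$\mathrm{tp}_k(\alpha\times\beta)=\mathrm{tp}_k(\alpha)\,\mathrm{tp}_k(\beta)$.*
2. *The type $\mathrm{tp}_k(\alpha)$ determines the formulas of quantifier rank at most $k$ that hold in $\alpha$. For each $x\in M$, a first-order formula expresses that $\mathrm{tp}_k(\alpha)=x$.*
3. *There is $t\ge1$ such that $x^t=x^{t+1}$ for all $x\in M$.*

*The semigroup, the map and the formulas are computable.*

### 2.3 Statistics and Classifiers

We recall the notions of [13]. An *entity schema* has a distinguished unary symbol $\eta$, whose members are the *entities*. A *feature* is a unary query $\pi$. Its value $\pi^I(e)$ on an entity $e$ is $1$ if $e\in\pi(I)$, and $-1$ otherwise. A *statistic* $\Pi=(\pi_1,\dots,\pi_n)$ assigns to $e$ the vector $\Pi^I(e)$ of these values. The vectors of all entities are the rows of the matrix $[\Pi^I]$. A *linear classifier* labels $e$ positive when $\mathbf w\cdot\Pi^I(e)\ge w_0$.

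## 3. FRAMEWORK

### 3.1 Compositional Languages

Let $\mathbf S$ and $\mathbf T$ be schemas. A *view* $V$ from $\mathbf S$ to $\mathbf T$, with $p\ge0$ parameters and *width* $d\ge1$, consists of the following queries over $\mathbf S$:

- a $p$-ary query $G$, called the *guard*;
- a $(p+rd)$-ary query $V_R$ for every $r$-ary symbol $R\in\mathbf T$.

For an instance $I$ and a $p$-tuple $\mathbf a$, the instance $V(I,\mathbf a)$ has $d$-tuples as its constants. It contains $R(\mathbf b_1,\dots,\mathbf b_r)$ whenever $(\mathbf a,\mathbf b_1,\dots,\mathbf b_r)\in V_R(I)$. For a query $Q$ over $\mathbf T$, define

$$(Q\circ V)(I)=\{(\mathbf a,\mathbf b)\mid \mathbf a\in G(I)\text{ and }\mathbf b\in Q(V(I,\mathbf a))\},$$

where nested tuples are flattened. In SQL terms, the parameters make $Q$ a correlated subquery. A width above one lets several attributes act as a single attribute.

**DEFINITION 3.1.** A class $\mathbf{QL}$ of queries is a *compositional language* if it contains all CQs, and it contains $Q\circ V$ whenever $V$ has width one and $Q$, $G$ and all $V_R$ are in $\mathbf{QL}$. It *has composite keys* if this holds for every width.

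CQs, unions of CQs, $\mathsf{FO}$ and Datalog are compositional and have composite keys. Taking $Q$ to be a CQ shows that every compositional language is closed under join and projection.

### 3.2 Constraints and Suitability

A *$\mathbf{QL}$-constraint* is an inclusion $Q\subseteq Q'$ between two queries in $\mathbf{QL}$ of the same arity. For CQs these are the tuple-generating and equality-generating dependencies. Given a finite set $\Sigma$ of constraints, an instance is *legal* if it satisfies $\Sigma$. An *example* is a pair $(I,e)$, where $I$ is legal and $e$ is an entity of $I$.

A statistic $\Pi$ is *linearly identifiable* if $[\Pi^I]$ has linearly independent columns for some legal $I$. It is *affinely identifiable* if, for some legal $I$, no nonzero $\mathbf w$ with $\sum_i w_i=0$ satisfies $[\Pi^I]\mathbf w=\mathbf 0$. Its *VC dimension* is the largest size of a set of entities, in one legal instance, on which linear classifiers realize every labeling.

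**COMMENT 3.2.** In [13] the shattered set consists of all entities of the instance. We allow a subset, because constraints and features may require the presence of additional entities. The definitions agree whenever unwanted entities can be deleted from $\eta$ without affecting legality or the other feature values. Our upper bounds hold under both. □

As in [13], we need a connectivity assumption. A feature $\pi$ is *connected* if $\pi^{I\cup J}(e)=\pi^I(e)$ whenever $I$ and $J$ are domain disjoint and $e$ is an entity of $I$. A statistic is connected if its features are. A set $\Sigma$ is *connected* if the union of two domain-disjoint legal instances is legal. This covers connected CQs, functional dependencies with a nonempty left side, and inclusion dependencies.

Two features are *equivalent under $\Sigma$* if they agree on all examples. A statistic is *irredundant* if no two of its features are equivalent and none is constant on the examples.

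**DEFINITION 3.3.** A language $\mathbf{QL}$ is *suitable* if, under every connected set of $\mathbf{QL}$-constraints, every irredundant connected statistic in $\mathbf{QL}$ is linearly identifiable.

Regard features as real functions on examples. The *rank* of $\Pi$ is the dimension of the span of its features and the constant function $1$. The rank is at most the number of distinct vectors $\Pi^I(e)$. The next lemma is proved in the appendix.

**LEMMA 3.4.** *Let $\Sigma$ be connected, and let $\Pi$ be a connected statistic with $n\ge1$ features and rank $r$.*

1. *The VC dimension of $\Pi$ is $r$.*
2. *$\Pi$ is linearly identifiable if and only if its features are linearly independent functions. This holds when $r=n+1$.*
3. *If $r\le n-2$, then $\Pi$ is not affinely identifiable.*
4. *If $\Pi$ is irredundant, then $r\ge\log_2(n+2)$.*

## 4. THE DICHOTOMY

**THEOREM 4.1.** *Let $\mathbf{QL}$ be a compositional language.*

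1. *Suppose that $\mathbf{QL}\subseteq\mathsf{Mult}$. Under every connected set of $\mathbf{QL}$-constraints, every irredundant connected statistic of $n$ features in $\mathbf{QL}$ is linearly identifiable and has VC dimension $n+1$.*
2. *Suppose that $\mathbf{QL}\not\subseteq\mathsf{Mult}$. For every $n\ge1$ there is an entity schema with a connected set of $\mathbf{QL}$-constraints under which some irredundant statistic of $n$ connected CQs has VC dimension at most $\log_2 n+3$.*

*In particular, $\mathbf{QL}$ is suitable if and only if $\mathbf{QL}\subseteq\mathsf{Mult}$.*

By Lemma 3.4(4), the bound in Part 2 is optimal up to the additive constant.

The second theorem removes the constraints. Let $\mathsf{All}$ be the Boolean query over unary relations $P$ and $P'$ which states that $\emptyset\ne P\subseteq P'$.

**THEOREM 4.2.** *Let $\mathbf{QL}\not\subseteq\mathsf{Mult}$ be a compositional language, and let $\Sigma=\emptyset$.*

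1. *If $\mathsf{All}\in\mathbf{QL}$, then for every $n\ge1$ some irredundant connected statistic of $n$ features in $\mathbf{QL}$ has VC dimension at most $\log_2 n+3$.*
2. *If $\mathbf{QL}$ has composite keys and contains a first-order query outside $\mathsf{Mult}$, then there are such statistics of VC dimension $O((\log n)^h)$, where $h$ depends only on $\mathbf{QL}$.*

It follows that several properties of CQs stand or fall together.

**COROLLARY 4.3.** *Let $\mathbf{QL}$ be a compositional language that either contains $\mathsf{All}$, or is contained in $\mathsf{FO}$ and has composite keys. For $\Sigma=\emptyset$, the following are equivalent. Here "statistic" means an irredundant connected statistic in $\mathbf{QL}$, over any entity schema.*

1. *$\mathbf{QL}\subseteq\mathsf{Mult}$.*
2. *Every statistic of $n$ features has VC dimension $n+1$.*
3. *Every statistic is linearly identifiable.*
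4. *Every statistic is affinely identifiable.*
5. *The VC dimension of a statistic is determined by the pairwise containments among its features, restricted to entities.*
6. *Whenever queries in $\mathbf{QL}$ satisfy $Q\subseteq Q_1\cup\dots\cup Q_m$ with $m\ge1$, there is an $i$ such that $Q\subseteq Q_i$.*

The corollary is proved in Section 6.4.

**EXAMPLE 4.4.** We return to the retailer. The conditions "$|P|=1$" and "$|P|$ is odd" are multiplicative, since cardinalities multiply. So is $\mathsf{All}$: a product of nonempty sets is contained in another product exactly when the containment holds in each coordinate. So is the existence of a directed cycle: closed walks of lengths $a$ and $b$ yield one of length $ab$ in the product, and closed walks project to closed walks. By Lemma 5.1 below, these four queries generate a suitable language. It includes the feature "the customer has orders, and each of them has exactly one late item."

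Each of the following conditions is not multiplicative, as the instances $A$ and $B$ show.

| Condition | $A$ | $B$ |
|---|---|---|
| $P\neq\emptyset$ or $P'\neq\emptyset$ | $\{P(a)\}$ | $\{P'(a)\}$ |
| $P=\emptyset$ | $\emptyset$ | $\{P(a)\}$ |
| $P$ has at least two members | $\{P(a),P(b)\}$ | $\{P(a)\}$ |
| $P\subseteq P'$ | $\emptyset$ | $\{P(a)\}$ |

Thus "all orders are late" belongs to a suitable compositional language if it is false for customers without orders, and to none if it is true for them.

Theorem 4.2(2) also covers transitive closure. Apply it to the view of width two that links each $(a,b)\in P\times P$ to $(b,a)$. The result is the union of two incomparable CQs, which is first-order and, by Lemma 5.2 below, not multiplicative. □

## 5. MULTIPLICATIVE LANGUAGES

**LEMMA 5.1.** *$\mathsf{Mult}$ is a compositional language with composite keys.*

PROOF. A homomorphism into a product is a pair of homomorphisms into the factors, so CQs are multiplicative. Suppose that the queries of a view $V$ are multiplicative. Identifying a $d$-tuple of pairs with a pair of $d$-tuples, we have

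$$V(I\times J,\mathbf a\otimes\mathbf b)=V(I,\mathbf a)\times V(J,\mathbf b).$$

The guard holds of $\mathbf a\otimes\mathbf b$ exactly when it holds of both $\mathbf a$ and $\mathbf b$. Hence $Q\circ V$ is multiplicative whenever $Q$ is. □

**LEMMA 5.2.** *If multiplicative queries satisfy $Q\subseteq Q_1\cup\dots\cup Q_m$ with $m\ge1$, then $Q\subseteq Q_i$ for some $i$.*

PROOF. Otherwise, choose $\alpha_i$ with $Q(\alpha_i)=1$ and $Q_i(\alpha_i)=0$. Then $\alpha_1\times\dots\times\alpha_m$ satisfies $Q$ and none of the $Q_i$. □

### 5.1 Proof of Theorem 4.1, Part 1

An inclusion between multiplicative queries that holds in $I$ and in $J$ also holds in $I\times J$. So the product of two examples is an example.

Let $\chi_0=1$, and let $\chi_i(I,e)=(1+\pi_i^I(e))/2$ for $1\le i\le n$. These functions on examples are multiplicative. By irredundancy they are distinct and nonzero. We show that they are linearly independent, using Dedekind's argument [3].

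Suppose that $\sum_i w_i\chi_i=0$ is a nontrivial relation with the fewest nonzero coefficients. Since no $\chi_i$ is zero, there are two distinct indices $a$ and $b$ with $w_a,w_b\ne0$. Choose an example $\beta$ with $\chi_a(\beta)\ne\chi_b(\beta)$. Evaluate the relation at $\alpha\times\beta$, and subtract $\chi_a(\beta)$ times its value at $\alpha$. This gives

$$\sum_i w_i\bigl(\chi_i(\beta)-\chi_a(\beta)\bigr)\chi_i(\alpha)=0$$

for every example $\alpha$. The coefficient of $\chi_a$ has vanished and that of $\chi_b$ has not, which contradicts minimality. So the rank is $n+1$, and Lemma 3.4 applies. □

### 5.2 Consequences

We obtain the extension to schema constraints asked for in [13]. It requires no termination of the chase.

**COROLLARY 5.3.** *Let $\Sigma$ be a connected set of tuple-generating and equality-generating dependencies without constants, and let $\Pi=(\pi_1,\dots,\pi_n)$ consist of connected CQs. The VC dimension of $\Pi$ is the number of equivalence classes under $\Sigma$ among $\eta,\pi_1,\dots,\pi_n$. Moreover, $\Pi$ is linearly identifiable if and only if no two of its features are equivalent under $\Sigma$.*

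PROOF. The unit instance is legal and satisfies every CQ. So a constant feature is equivalent to $\eta$. By the proof above, representatives of the equivalence classes are linearly independent. Apply Lemma 3.4. □

**COMMENT 5.4.** The dichotomy extends to counting features. For a query $Q$ of positive arity, let $\#Q(I,e)$ be the number of answers whose first entry is $e$. If $Q$ is multiplicative, then so is the real function $\#Q$. Section 5.1 and Lemma 3.4(1,2) apply to these functions as they stand. Conversely, for unary $Q$ the function $\#Q$ is a Boolean feature up to an affine change of values, so the negative results carry over. □

## 6. NON-MULTIPLICATIVE LANGUAGES

Throughout this section, up to Section 6.4, $\mathbf{QL}$ is a compositional language with a query $Q\notin\mathsf{Mult}$. We first pass to a Boolean query.

**LEMMA 6.1.** *$\mathbf{QL}$ contains a Boolean query $\varphi$, over some schema $\mathbf T$, for which there are instances $A$ and $B$ such that*

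$$\varphi(A\times B)\ne\varphi(A)\,\varphi(B)\,\varphi(U)^j\quad\text{for all }j\ge0,\tag{1}$$

*and $\varphi$ holds in $A$ or in $U$. If $Q$ is first-order, then so is $\varphi$.*

PROOF. If $Q$ is Boolean, let $\varphi=Q$. Otherwise, add a symbol $H$ with the arity of $Q$, and let $\varphi$ state that some answer of $Q$ belongs to $H$. Represent $(I,\mathbf a)$ by $I\cup\{H(\mathbf a)\}$. This representation respects products, so $\varphi$ is not multiplicative.

If $\varphi(U)=1$, take any $A$ and $B$ that violate multiplicativity. If $\varphi(U)=0$, take $B=U$ and any $A$ with $\varphi(A)=1$. Such an $A$ exists because the constantly false query is multiplicative. The left side of (1) is then $1$ and the right side is $0$. □

In the schemas below, every relation has the entity in its first column. The *slice* of an entity $e$ is the set of facts that begin with $e$. A feature that depends only on the slice is connected. So is a set of constraints that restricts each slice separately.

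### 6.1 Proof of Theorem 4.1, Part 2

We attach a Boolean algebra to each entity and use $\varphi$ to force the algebra to have at most two elements. Over the two-element algebra, CQs can express every Boolean function.

**The schema.** Choose $d$ so that, after renaming, the constants of $A$, $B$ and $U$ lie in $\{0,1\}^d$. Let $\ell=\lfloor\log_2 n\rfloor+1$. Besides $\eta$, the schema has the relations

$$D(x,u),\quad \mathit{Meet}(x,u,v,w),\quad \mathit{Comp}(x,u,v),\quad K(x,b,u_1,\dots,u_d),\quad X(x,u_1,\dots,u_\ell).$$

Let $\Sigma_0$ state the following about the slice of every entity, ignoring the first column.

- $D$ is nonempty, and $\mathit{Meet}$ and $\mathit{Comp}$ are the graphs of the meet and complement of a Boolean algebra on $D$. The one-element algebra is allowed.
- $K$ is the graph of a bijection from some set of constants onto $D^d$.
- $X$ consists of exactly one tuple, which lies in $D^\ell$.

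Boolean algebras are defined by finitely many equations. So these requirements amount to finitely many statements of the form "whenever one pattern is matched, another is matched or two values are equal." Each is an inclusion between CQs that contain $\eta(x)$ and have $x$ first in the head and in every atom. The left sides only list facts and evaluate terms. Hence each left side has an answer in every slice that satisfies $\Sigma_0$.

The algebra of such a slice is finite, so we identify it with $\{0,1\}^m$ for some $m\ge0$. We write $u[j]$ for the $j$th coordinate of an element $u$.

For a relation $\rho\subseteq\{0,1\}^s$ with $s\ge1$, choose a Boolean term $\tau$ that computes its indicator function. The equation $\tau(u_1,\dots,u_s)=1$ is expressed by a CQ $q_\rho(x,u_1,\dots,u_s)$ that includes the atoms $\eta(x)$ and $D(x,u_i)$. Operations act coordinatewise, so

$$q_\rho(e,u_1,\dots,u_s)\iff (u_1[j],\dots,u_s[j])\in\rho\ \text{ for all }j\le m.\tag{2}$$

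**Defining products.** Let $\Delta=\{00,10,01\}$, and put $C_{00}=U$, $C_{10}=A$ and $C_{01}=B$. For each $r$-ary $R\in\mathbf T$, let

$$\rho_R=\{(\delta,\mathbf c_1,\dots,\mathbf c_r)\mid \delta\in\Delta\text{ and }R(\mathbf c_1,\dots,\mathbf c_r)\in C_\delta\}\subseteq\{0,1\}^{2+rd}.$$

Define a view $V$ of width one with parameters $(x,u,v)$, guard $q_\Delta(x,u,v)$, and

$$V_R(x,u,v,b_1,\dots,b_r)\leftarrow K(x,b_1,\mathbf c_1),\dots,K(x,b_r,\mathbf c_r),\ q_{\rho_R}(x,u,v,\mathbf c_1,\dots,\mathbf c_r).$$

Through $K$, each constant $b$ stands for a $d$-tuple over $\{0,1\}^m$, or equivalently for an $m$-tuple over $\{0,1\}^d$. By (2), whenever $m\ge1$ and the guard holds,

$$V(I,(e,u,v))\cong C_{u[1]v[1]}\times\dots\times C_{u[m]v[m]}.\tag{3}$$

**Bounding the algebra.** Let $\theta=\varphi\circ V$, which is a ternary query in $\mathbf{QL}$. Let $\sigma=\{\delta\in\Delta\mid\varphi(C_\delta)=1\}$, which is nonempty by Lemma 6.1. Define

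$$\Sigma=\Sigma_0\cup\{\theta\subseteq q_\sigma,\ q_\sigma\subseteq\theta\}.$$

This set restricts each slice separately, so it is connected.

If $m=1$, then (2) and (3) show that $\theta$ and $q_\sigma$ agree on the slice. If $m\ge2$, take $u=(1,0,0,\dots,0)$ and $v=(0,1,0,\dots,0)$. On $(e,u,v)$ the query $\theta$ has value $\varphi(A\times B)$, while $q_\sigma$ has value $\varphi(A)\varphi(B)\varphi(U)^{m-2}$. These differ by (1). Hence every slice of a legal instance has $m\le1$, and every slice that satisfies $\Sigma_0$ with $m=1$ is itself a legal instance.

**The statistic.** For a nonempty set $Z\subseteq\{1,\dots,\ell\}$, let $\rho_Z\subseteq\{0,1\}^\ell$ consist of the unit vectors whose $1$ is at a position in $Z$. Define the connected CQ

$$\pi_Z(x)\leftarrow X(x,\mathbf u),\ q_{\rho_Z}(x,\mathbf u).$$

Every example falls into one of the following cases.

- $m=0$. Then every $\pi_Z$ holds.
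- $m=1$, and the tuple in $X$ is the $i$th unit vector. Then $\pi_Z$ holds exactly when $i\in Z$.
- $m=1$, and the tuple in $X$ is not a unit vector. Then no $\pi_Z$ holds.

All the cases with $m=1$ occur, so the $2^\ell-1\ge n$ features are pairwise inequivalent and nonconstant. Keep any $n$ of them. They yield at most $\ell+2$ distinct vectors, so the VC dimension is at most $\ell+2\le\log_2 n+3$. By Lemma 3.4(3), the statistic is not identifiable for large $n$. □

### 6.2 Proof of Theorem 4.2, Part 1

We use $\mathsf{All}$ to move the constraints of Section 6.1 into the features. For queries $F,F'\in\mathbf{QL}$ of the same positive arity, let $\gamma_{F,F'}(x)$ state that $F$ has an answer beginning with $x$, and that all such answers belong to $F'$.

We claim that $\gamma_{F,F'}\in\mathbf{QL}$, by induction on the arity. For arity one it is $F\wedge F'$. For arity $k+1$, let $F_0$ be the projection of $F$ to its first $k$ columns. Let $W$ be the view with $k$ parameters and guard $F_0$ that defines $P$ by $F$ and $P'$ by $F'$. Put $F'_0=\mathsf{All}\circ W$. Then $\gamma_{F,F'}=\gamma_{F_0,F_0'}$, which proves the claim.

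Let $\gamma$ be the conjunction of $\gamma_{F,F'}$ over all constraints $F\subseteq F'$ in $\Sigma$. It depends only on the slice. If $\gamma(e)$ holds, then the slice of $e$ satisfies $\Sigma$. Conversely, $\gamma$ holds in each slice that satisfies $\Sigma_0$ with $m=1$, because the slice satisfies $\Sigma$ and every left side has an answer there. For the last two constraints, this uses $\sigma\ne\emptyset$.

Now consider the features $\gamma\wedge\pi_Z$ over arbitrary instances. Entities that violate $\gamma$ satisfy none of them. So every feature vector is among the $\ell+2$ listed above, and those arising from $m=1$ all occur. The same conclusion follows. □

### 6.3 Proof of Theorem 4.2, Part 2

Here we cannot restrict the instances, and we rely on the finiteness of first-order types. Let $\varphi$ be first-order, of quantifier rank $k$. Let $M$ and $t$ be given by Lemma 2.2 for $p=0$, and put $h=t|M|$.

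**LEMMA 6.2.** *For every $\ell\ge2$ there are connected features $g,c_1,\dots,c_\ell$ in $\mathbf{QL}$, over a common entity schema, with the following properties.*

1. *On every example where $g$ holds, at most $h$ of the $c_i$ fail.*
2. *For each $i$, there is an example where $g$ holds and $c_i$ is the only one that fails.*

PROOF. The schema consists of $\eta$ and several copies of $\mathbf T$, called *slots*, with an entity column added to every relation. Each entity thus holds a $\mathbf T$-instance in each slot, and every choice of these instances is realized by some example.

For slots $y_1,\dots,y_d$, the product $y_1\times\dots\times y_d$ is defined by a CQ view of width $d$, with the entity as parameter and $\eta$ as guard. Since $\mathbf{QL}$ has composite keys, $\varphi(y_1\times\dots\times y_d)$ is a feature in $\mathbf{QL}$. It depends only on the slice. We distinguish two cases.

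*Case 1: there are $A$ and $B$ with $\varphi(A\times B)=1$ and $\varphi(A)=0$.* Use slots $y_0,\dots,y_\ell$, and set

$$g=\varphi\Bigl(\prod_{j=0}^{\ell}y_j\Bigr),\qquad c_i=\varphi\Bigl(\prod_{j\ne i}y_j\Bigr)\quad(1\le i\le\ell).$$

Suppose that $g$ holds. If the type of $y_i$ occurs more than $t$ times among $y_1,\dots,y_\ell$, then omitting $y_i$ leaves the type of the product unchanged, so $c_i$ holds. At most $t|M|$ indices remain, which proves the first property.

For the second, put $A$ in $y_0$, $B$ in $y_i$, and $U$ in all other slots. Then $c_i$ evaluates $\varphi$ on $A$, while $g$ and the other $c_j$ evaluate it on $A\times B$.

*Case 2: there are no such instances.* Then $\varphi$ passes from a product to both factors. As $\varphi$ is not multiplicative, there are $A$ and $B$ with $\varphi(A)=\varphi(B)=1$ and $\varphi(A\times B)=0$. Also $\varphi(U)=1$, since $U$ is a factor of $A$. Use slots $y_1,\dots,y_\ell,z_1,\dots,z_\ell$, and set

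$$g=\bigwedge_{i\ne j}\varphi(y_i\times z_j),\qquad c_i=\varphi(y_i\times z_i).$$

Suppose that $g$ holds and $c_i$ fails. For every $j\ne i$ we have $\varphi(y_j\times z_i)\ne\varphi(y_i\times z_i)$, so $y_j$ and $y_i$ have different types. Hence at most $|M|$ of the $c_i$ fail.

For the second property, put $A$ in $y_i$, $B$ in $z_i$, and $U$ elsewhere. Every product tested, other than $y_i\times z_i$, is isomorphic to $A$, $B$ or $U$. □

To complete the proof, let $\ell=\lceil\log_2(n+2)\rceil$. For each nonempty proper subset $Z$ of $\{1,\dots,\ell\}$, define

$$\pi_Z=g\wedge\bigwedge_{i\in Z}c_i.$$

On the $i$th example of Lemma 6.2(2), the feature $\pi_Z$ holds exactly when $i\notin Z$. So these $2^\ell-2\ge n$ features are pairwise inequivalent and nonconstant.

If $g$ fails, all the features fail. If $g$ holds, the feature vector is determined by the set of failing $c_i$, which has size at most $h$. Any $n$ of the features therefore have VC dimension at most

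$$1+\sum_{j=0}^{h}\binom{\ell}{j}=O((\log n)^h).\qquad\square$$

### 6.4 Proof of Corollary 4.3

Theorem 4.1 gives 1 → 2, and Lemma 3.4 gives 2 → 3. The implication 3 → 4 holds by definition. Theorem 4.2 and Lemma 3.4(3), with $n$ large, give 4 → 1. The implication 2 → 5 is immediate, and 1 → 6 is Lemma 5.2. Two implications remain.

**5 → 2.** Given $\Pi$, take fresh unary symbols $P_1,\dots,P_n$. Let $\pi_i'(x)$ be the conjunction of $\eta(x)$ and all $P_j(x)$ such that $\pi_i$ is contained in $\pi_j$ on entities. These CQs form an irredundant connected statistic with the same containments as $\Pi$. Its VC dimension is $n+1$, by Theorem 4.1 applied to $\mathsf{Mult}$. Hence so is that of $\Pi$.

**6 → 2.** Let $Q_0=\eta$ and $Q_i=\eta\wedge\pi_i$. These queries are nonempty and pairwise inequivalent. Suppose that their indicator functions satisfy a nontrivial linear relation. Among the queries with a nonzero coefficient, choose $Q_a$ maximal under containment. By Condition 6, or by nonemptiness if there are no others, some example satisfies $Q_a$ and none of the others. Evaluating the relation there shows that the coefficient of $Q_a$ is zero, a contradiction. So the rank is $n+1$. □

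## 7. THE LARGEST FIRST-ORDER LANGUAGE

By Lemma 5.1, $\mathsf{FO}\cap\mathsf{Mult}$ is a compositional language with composite keys. By Theorem 4.1, it is the largest suitable compositional fragment of $\mathsf{FO}$. By Corollary 4.3, it remains the largest among fragments with composite keys when constraints are excluded. We now describe its queries.

Let $k$ be at least the largest arity in the schema. Let $\beta=(E,\mathbf c)$ be a pointed instance with all entries of $\mathbf c$ in $\mathrm{adom}(E)$. The *absorption query* $\mathsf{Abs}_{\beta,k}$ holds in $\alpha$ when

$$\mathrm{tp}_k(\alpha\times\beta)=\mathrm{tp}_k(\beta).$$

Membership in the active domain is expressible with quantifier rank $k$, so the condition forces the distinguished constants of $\alpha$ into its active domain. By Lemma 2.2, a first-order formula for this query can be computed from $\beta$ and $k$.

The definition parallels that of a CQ. A CQ with canonical pointed instance $\beta$ holds in $\alpha$ exactly when $\alpha\times\beta$ is homomorphically equivalent to $\beta$.

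**THEOREM 7.1.** *A first-order query is multiplicative if and only if it is empty or equivalent to an absorption query.*

PROOF. We prove each direction separately.

*The "if" direction.* The empty query is multiplicative. For $\mathsf{Abs}_{\beta,k}$, let $z=\mathrm{tp}_k(\beta)$. We must show that $xyz=z$ exactly when $xz=z$ and $yz=z$. The latter two equalities clearly imply the first. Conversely, $xyz=z$ gives $x^ty^tz=z$, and so

$$xz=x^{t+1}y^tz=x^ty^tz=z.$$

By symmetry, $yz=z$.

*The "only if" direction.* Let $Q$ be nonempty and multiplicative. Choose $k$ at least as large as its quantifier rank and the arities of the schema. The pointed instances that satisfy $Q$ have finitely many types. Choose one representative of each, and let $\beta$ be the product of $t$ copies of every representative. Then $Q(\beta)=1$, so the distinguished constants of $\beta$ lie in its active domain.

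If $Q(\alpha)=1$, then the type of $\alpha$ already occurs $t$ times among the factors of $\beta$, so $\mathrm{tp}_k(\alpha\times\beta)=\mathrm{tp}_k(\beta)$. Conversely, this equality gives $Q(\alpha)Q(\beta)=Q(\alpha\times\beta)=Q(\beta)=1$. Hence $Q=\mathsf{Abs}_{\beta,k}$. □

A query is *monotone* if adding facts never removes answers.

**THEOREM 7.2.** *Every nonempty monotone query in $\mathsf{FO}\cap\mathsf{Mult}$ is equivalent to a CQ. Hence, up to empty queries, the CQs are the only suitable compositional language of monotone first-order queries.*

PROOF. Let $Q$ be such a query, let $\mathbf a\in Q(I)$, and let $\mu$ be a homomorphism from $I$ to $J$. The injective map $a\mapsto(a,\mu(a))$ sends $I$ to a subset of $I\times J$. By monotonicity, $\mathbf a\otimes\mu(\mathbf a)\in Q(I\times J)$. By multiplicativity, $\mu(\mathbf a)\in Q(J)$. So $Q$ is preserved under homomorphisms.

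Rossman [20] proved that a first-order formula preserved under homomorphisms on finite structures is equivalent, on finite structures, to an existential-positive formula. Thus $Q$ is a finite union of CQs. By Lemma 5.2, it equals one of them. □

**COMMENT 7.3.** Although the language has an effective syntax, it is undecidable whether a given formula belongs to it. Take a sentence $\psi$ and fresh unary symbols $P$ and $P'$, and consider $\psi\wedge\exists x\,(P(x)\vee P'(x))$. If no instance satisfies $\psi$, this query is empty. If $I$ satisfies $\psi$, the query holds in $I\cup\{P(a)\}$ and in $I\cup\{P'(a)\}$, but not in their product. The claim follows from Trakhtenbrot's theorem [1]. □

## 8. RELATED WORK

The framework, and the results on identifiability and VC dimension for CQs without constraints, are due to Kimelfeld and Ré [13]. They also gave an example of linear dependence among CQs with negation. Barceló et al. [5] studied separability for restricted and extended feature languages. Abo Khamis et al. [2] used functional dependencies to reparameterize models over categorical features. Thapa and Hernández [23] use the term identifiability for a different question, namely whether an interface determines the answer to a query. We know of no earlier characterization of the languages in which inequivalent features are always independent.

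Our positive direction combines established ideas. The independence of characters is due to Dedekind and Artin [3]. Multiplicativity of homomorphism counts goes back to Lovász [16], and Chen and Mengel [7] proved linear independence results for counts of query answers.

The argument of Lemma 5.2 goes back to McKinsey [17]. Fagin [8] related this property to Armstrong models and to the existence of *some* operator that combines models faithfully, and he showed that the direct product is such an operator for a large class of dependencies. Corollary 4.3 supplies a converse: for the languages it covers, if any faithful operator exists, then the direct product is one. In description logic the property is called convexity, and its failure has been analyzed for individual constructs [4]. Our maximality statements are in the spirit of Lindström's theorem [15], but concern finite instances.

The representation (3) adapts Foster's Boolean powers [10]. Section 6.3 uses the finiteness of types under products [9, 18], which Kotek and Makowsky [14] used to prove inexpressibility results. The quantifier $\mathsf{All}$ is the one underlying Palyutin's $h$-formulas [19]. Formulas preserved by products and factors also arise in universal algebra [22], and Fronteau [11] gives preservation theorems for Palyutin formulas in terms of reduced products. Those works allow infinite structures, whereas Theorem 7.1 concerns binary products of finite instances.

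## 9. CONCLUDING REMARKS

For compositional feature languages, identifiability comes for free exactly when queries commute with direct products. On one side of this line, the VC dimension is found by counting inequivalent features, even under constraints. On the other side, the count can exceed the dimension exponentially. We close with three questions.

**The remaining case without constraints.** Theorem 4.2 assumes either $\mathsf{All}$, or composite keys together with a first-order query that is not multiplicative. We do not know whether these assumptions can be dropped. Fragments of Datalog are a natural test case.

**The first-order exponent.** In Theorem 4.2(2), can the bound $O((\log n)^h)$ always be improved to $O(\log n)$?

**Decidable suitable languages.** Suitability reduces the analysis of a statistic to equivalence and constancy tests, but those tests may be undecidable. It remains to find the most expressive multiplicative languages in which they are decidable.

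## APPENDIX

## A. ADDITIONAL PROOFS

### A.1 Proof of Lemma 2.2

We define semigroups $M_{k,p}$ by induction on $k$. Let $M_{0,p}$ consist of the sets of atomic formulas, including equalities, in $p$ variables, with intersection as the operation. Let $\mathrm{tp}_0(I,\mathbf a)$ be the set of those that hold of $\mathbf a$. Let $M_{k+1,p}$ consist of the nonempty subsets of $M_{k,p+1}$, multiplied elementwise, and put

$$\mathrm{tp}_{k+1}(I,\mathbf a)=\{\mathrm{tp}_k(I,\mathbf ab)\mid b\in\mathsf{Const}\}.$$

In a product instance, we let constants range over the countably infinite set $\mathsf{Const}\times\mathsf{Const}$. An atomic formula holds in the product exactly when it holds in both factors, and a choice of a new constant is a choice in each factor. Part 1 follows by induction.

Part 2 is the usual induction on quantifier rank. The formula for a set $Y$ of types says that every member of $Y$ is realized by some extension of the tuple, and that every extension realizes a member of $Y$. Types are computable because all constants outside $I$ and $\mathbf a$ are interchangeable.

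For Part 3, take $t=1$ when $k=0$. Suppose that $M_{k,p+1}$ has $s$ elements and satisfies $x^t=x^{t+1}$, and let $Y$ be a nonempty subset of it. A product of $st$ members of $Y$ has some factor at least $t$ times, and adding a copy of it leaves the value unchanged. A product of $st+1$ members has some factor at least $t+1$ times, and one copy can be removed. Hence $Y^{st}=Y^{st+1}$. □

### A.2 Proof of Lemma 3.4

Any finitely many examples can be placed in one legal instance by taking the union of domain-disjoint copies. By connectivity, their feature vectors do not change. Associate with each example the vector $\mathbf v=(1,\Pi^I(e))$. These vectors span a space of dimension $r$.

**Part 1.** Choose $r$ examples with independent vectors and place them in one instance. Every labeling of them is interpolated by a linear function, so they are shattered.

Conversely, the vectors of any $r+1$ entities satisfy a nontrivial relation $\sum_i a_i\mathbf v_i=\mathbf 0$. The first coordinate gives $\sum_i a_i=0$, so some $a_i$ is negative. Label the $i$th entity positive exactly when $a_i\ge0$. A classifier realizing this labeling gives a vector $\mathbf w$ with $\sum_i a_i(\mathbf w\cdot\mathbf v_i)>0$, a contradiction.

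**Part 2.** A relation among the features holds in every matrix $[\Pi^I]$ with $I$ legal. If there is none, choose $n$ examples with independent feature vectors and place them in one instance.

**Part 3.** The relations among the features form a space of dimension at least $n-r\ge2$. So some nonzero relation has coefficients that sum to zero.

**Part 4.** A function in the span is determined by its values on $r$ suitably chosen examples. So the span contains at most $2^r$ functions with values in $\{-1,1\}$. The $n$ features and the two constant functions are distinct functions of this kind. □
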